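\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\bbO}{\mathbb{O}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Mdet}{Mdet}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\vol}{vol}

\title{Dyson processes on octonionic matrices of arbitrary size}
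\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the real eigenvalues of Brownian motion on $n\times n$ Hermitian octonionic matrices, which for $n=2$ are known to form a Dyson process with exponent $8$. For every $n\ge2$ we show that, at positive times, they have a common multiplicity $m$, never collide, and satisfy an exact equation of Dyson type with exponent $m$ and correlated noises. Here $m=8,4,1$ for $n=2$, $n=3$, $n\ge4$, and the spectrum is an autonomous process only for $n=2$. For the Gaussian matrix of size $3$ we compute the joint law of the six eigenvalues. For the Gaussian matrix of size $n\ge5000k$ we prove that the $k$-point correlation function is the modulus of the Vandermonde determinant times a positive continuous function.
\end{abstract}

\section{Introduction}

The spectrum of a classical Gaussian matrix is governed by a single number $\beta$, equal to $1$, $2$ or $4$ for real, complex or quaternionic entries. The eigenvalues have a density proportional to
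\begin{equation}\label{classical}
\exp\Big(-\frac12\sum_i\lambda_i^2\Big)\prod_{i<j}|\lambda_i-\lambda_j|^\beta .
\end{equation}
When the entries are Brownian motions, Dyson \cite{Dyson} found that
\[
d\lambda_i=dB_i+\frac\beta2\sum_{j\ne i}\frac{dt}{\lambda_i-\lambda_j},
\]
with independent Brownian motions $B_i$. The same $\beta$ is the multiplicity of the eigenvalues of the real form of the matrix, and by the count of von Neumann and Wigner \cite{vNW} the eigenvalues meet in codimension $\beta+1$.

A Hermitian octonionic matrix also has a real form, which is symmetric of size $8n$. For $n=2$ it has two eigenvalues of multiplicity $8$, and Gaussian entries give \eqref{classical} with $\beta=8$, see Forrester \cite[\S1.3.5]{ForBook}. Following the approach of Bakry and Zani \cite{BZ} to Clifford algebras, Li \cite{Li} identified the corresponding Dyson process. The method needs the resolvent to be octonionic. In higher dimension, \cite{Li} therefore treats a model whose seven imaginary components are all equal, and leaves open the unrestricted model, starting with $n=3$.

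For $n=3$, the works of Ogievetski\u\i\ \cite{Ogi}, Dray and Manogue \cite{DM} and Okubo \cite{Oku} show that there are generically six eigenvalues of multiplicity $4$. Forrester \cite{For} obtained \eqref{classical} with $\beta=8$ for a different object, the three eigenvalues in the sense of the exceptional Jordan algebra. To our knowledge the law of the six real eigenvalues has not been computed. For $n=4,5$, computations of Tian \cite{Tian}, as reported in \cite{Li}, suggested multiplicity $2$. On the other hand, Forrester \cite{For}, referring to the numerical study of Nieminen \cite{Nie}, records that there is no degeneracy for $n>3$. We know of no published proof.

In this paper we consider the unrestricted model in every dimension. Set
\[
m_2=8,\qquad m_3=4,\qquad m_n=1\quad(n\ge4).
\]
Theorem~\ref{thm.dyson} shows that $m_n$ is the generic multiplicity, that eigenvalues meet in codimension exactly $m_n+1$, and that along Brownian motion, at positive times,
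\begin{equation}\label{sde}
d\lambda_i=dB_i+\frac{m_n}2\sum_{j\ne i}\frac{1-c_{ij}}{\lambda_i-\lambda_j}\,dt,
\qquad d\la B_i,B_j\ra=c_{ij}\,dt .
\end{equation}
The $c_{ij}$ are explicit functions of the eigenvectors. For $n=2$ they vanish off the diagonal, which is the result of \cite{Li}. For $n\ge3$ the spectrum is not autonomous, so its law must be found by other means. Theorem~\ref{thm.three} gives this law explicitly for the Gaussian matrix of size $3$. Theorem~\ref{thm.corr} shows that its $k$-point correlation function has exactly the Vandermonde factor with $\beta=1$ when $n\ge5000k$. As a consequence, a gap smaller than $\varepsilon$ has probability of order $\varepsilon^{m_n+1}$ for $n=2,3$ and for $n\ge10^4$. For the other values of $n$ we prove the lower bound only.

Section 2 collects the algebra that we need. Section 3 computes the action of the diffusion operator on the eigenvalues. Section 4 contains the three theorems and their proofs. Section 5 returns to the relation between multiplicity and exponent.

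\section{The octonion algebra and real forms}

General references for this section are \cite{Baez,Schafer}. Let $e_0=1,e_1,\dots,e_7$ be an orthonormal basis of $\bbO$. We have $|xy|=|x||y|$ and $\la xy,z\ra=\la y,\bar xz\ra=\la x,z\bar y\ra$. Write $L_x$ for the real $8\times8$ matrix of $y\mapsto xy$, and $L_a=L_{e_a}$. The matrices $L_1,\dots,L_7$ are antisymmetric, anticommute, and have square $-\Id$. For $A\subset\{1,\dots,7\}$, let $L_A$ be the ordered product of the $L_a$, $a\in A$. Then
\[
L_AL_B=(-1)^{|A||B|-|A\cap B|}L_BL_A .
\]
If $|A|=3$, then $L_A$ is a symmetric involution. If $1\le|A|\le6$, then $L_A$ anticommutes with some $L_a$ and is therefore traceless. It follows that the $64$ matrices $L_A$ with $|A|\le3$ form an orthogonal basis of the real $8\times8$ matrices. Hence only scalars commute with all the $L_a$, and
\begin{equation}\label{complete}
\sum_{|A|\le3}L_ARL_A^t=8\tr(R)\,\Id\qquad\text{for every }R\in\bbR^{8\times8}.
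\end{equation}

The associator $[a,b,y]=(ab)y-a(by)$ is alternating. If $1,a,b$ are linearly independent, they generate a subalgebra $Q(a,b)$ isomorphic to $\bbH$, and
\begin{equation}\label{assoc}
[a,b,y]=0\iff y\in Q(a,b).
\end{equation}
Indeed, in the Cayley--Dickson decomposition $\bbO=Q\oplus Q\ell$ we have $[a,b,u+u'\ell]=(u'(ab-ba))\ell$, and $ab\ne ba$.

Let $E_n$ be the space of $n\times n$ octonionic matrices with $H_{ji}=\overline{H_{ij}}$. Its dimension is $D=4n^2-3n$. Equivalently, $H=\sum_aM^ae_a$ with $M^0$ real symmetric and $M^1,\dots,M^7$ real antisymmetric. We identify $H$ with its \emph{real form} $(L_{H_{ij}})$, a symmetric operator on $\bbO^n=\bbR^{8n}$. Eigenvalues, multiplicities, products and traces of elements of $E_n$ always refer to the real form. The inner product on $E_n$ is
\[
\la H,K\ra=\sum_{i,j}\la H_{ij},K_{ij}\ra=\tfrac18\tr(HK).
\]
For $v,w\in\bbO^n$, define $v\circ w\in E_n$ by $(v\circ w)_{ij}=\frac12(v_i\bar w_j+w_i\bar v_j)$. Then
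\begin{equation}\label{dual}
\la v,Hw\ra=\la H,v\circ w\ra\qquad(H\in E_n).
\end{equation}
The following consequence of the multiplicativity of the norm will replace associativity in our computations.

\begin{lemma}\label{lem.polar}
Let $v,w\in\bbO^n$ be orthonormal, and set $c=\la v\circ v,w\circ w\ra$. Then $|v\circ v|=1$, the matrix $v\circ w$ is orthogonal to $v\circ v$ and $w\circ w$, and
\[
4|v\circ w|^2=|v\circ v-w\circ w|^2=2(1-c).
\]
\end{lemma}

\begin{proof}
For every $u$ we have $|u\circ u|^2=\sum_{i,j}|u_i|^2|u_j|^2=|u|^4$. Take $u=v+tw$ and compare the powers of $t$.
\end{proof}

Let $\cN(v)=\{w:v\circ w=0\}$. By \eqref{dual}, the linear map $H\mapsto Hv$ has rank $8n-\dim\cN(v)$. Let $\rk v$ be the dimension of the real span of $v_1,\dots,v_n$ in $\bbO$.

\begin{lemma}\label{lem.kernel}
We have $\dim\cN(v)\le7$ if $v\ne0$, $\dim\cN(v)\le3$ if $\rk v\ge3$, and $\cN(v)=0$ if $\rk v\ge5$. The cone $\{v:\rk v\ge3,\ \cN(v)\ne0\}$ has dimension at most $4n+12$.
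\end{lemma}

\begin{proof}
Consider the group generated by the $L_u$, where $u$ is an imaginary unit vector. It is transitive on the unit sphere of $\bbO$, since $ux$ runs over all unit vectors orthogonal to a given unit vector $x$. By the anticommutation relations it normalizes $\{L_x:x\in\bbO\}$. Letting it act on each coordinate of $\bbO^n$, we get $\cN(gv)=g\cN(v)$ from \eqref{dual}.

Permute the coordinates so that $v_1\ne0$, and so that $v_1,v_2,v_3$ are independent if $\rk v\ge3$. After applying a group element and a dilation, both depending only on $v_1$, we may assume $v_1=1$. Let $w\in\cN(v)$. The entries $(1,1)$ and $(i,1)$ of $v\circ w$ show that $y=w_1$ is imaginary and that $w_i=v_iy$. This gives the first bound. The entry $(i,j)$ then reads $(v_iy)\bar v_j-v_i(y\bar v_j)=0$, that is,
\[
[v_i,y,v_j]=0 .
\]
If $\rk v\ge3$, then \eqref{assoc} gives $y\in Q:=Q(v_2,v_3)$, which is the second bound. Suppose in addition that $y\ne0$. One of $v_2,v_3$, say $a$, lies outside the span of $1$ and $y$, so $Q(a,y)=Q$. Now $[a,y,v_j]=0$ forces $v_j\in Q$ for every $j$. Thus $\rk v\le4$, and once $v_1,v_2,v_3$ are given, all other coordinates lie in a fixed space of dimension $4$. The cone has therefore dimension at most $24+4(n-3)$.
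\end{proof}

We now turn to $n=3$. Recall (see \cite{Asl}) that the eigenvalues of a $3\times3$ quaternionic Hermitian matrix $q$ are the roots of $\chi_q(\lambda)=\Mdet(\lambda-q)$, where
\[
\Mdet q=q_{11}q_{22}q_{33}-q_{11}|q_{23}|^2-q_{22}|q_{31}|^2-q_{33}|q_{12}|^2+2\operatorname{Re}(q_{12}q_{23}q_{31}).
\]
Let $\bar q$ be the entrywise conjugate of $q$. Let $X$ be the real $3\times3$ matrix whose rows are the imaginary parts of $q_{12},q_{23},q_{31}$. Expanding the last term gives
\begin{equation}\label{mdet}
\Mdet q-\Mdet\bar q=-4\det X,\qquad \chi_q-\chi_{\bar q}=4\det X .
\end{equation}
The next lemma is a form of the two cubic equations of Dray and Manogue \cite{DM}, who also noticed the role of $\bar q$ when the entries are quaternionic.

\begin{lemma}\label{lem.split}
Let $H\in E_3$, and let $W$ be the Gram matrix of the imaginary parts $a_1,a_2,a_3$ of $H_{12},H_{23},H_{31}$. Let $q$ be any quaternionic Hermitian matrix with the same real part as $H$ and with $XX^t=W$. Then $\det(\lambda-H)=\chi_q(\lambda)^4\chi_{\bar q}(\lambda)^4$.
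\end{lemma}

\begin{proof}
There are orthonormal imaginary octonions $u_1,u_2,u_3$ with $a_i=\sum_jX_{ij}u_j$. The matrix $T=L_{u_1}L_{u_2}L_{u_3}$ is a traceless symmetric involution which commutes with the $L_{u_j}$. On $\ker(T+\Id)$ the $L_{u_j}$ satisfy Hamilton's relations, and on $\ker(T-\Id)$ their opposites do. Both spaces have dimension $4$, so each is isomorphic to $\bbH$ as a left module. Hence $H$ is similar to the direct sum of the real forms of $q$ and $\bar q$.
\end{proof}

\section{The diffusion operator on the eigenvalues}

Let $\Delta$ be the Laplacian of $E_n$, and let $\Gamma(f,g)=\la\nabla f,\nabla g\ra$ be its carr\'e du champ. In coordinates,
\[
\Delta M^a_{ij}=0,\qquad \Gamma(M^a_{ij},M^b_{kl})=\tfrac12\delta_{ab}(\delta_{ik}\delta_{jl}\pm\delta_{il}\delta_{jk}),
\]
with the sign $+$ only for $a=0$. For $n=2$ this is the operator of \cite{Li}. Brownian motion $(H_t)$ on $E_n$ has generator $\frac12\Delta$. The \emph{Gaussian matrix} has density proportional to $e^{-|H|^2/2}$, which is the law of $H_1$ when $H_0=0$.

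\begin{proposition}\label{prop.gen}
Suppose that on an open subset of $E_n$ all eigenvalues have multiplicity $m$. Let $\lambda_1<\lambda_2<\cdots$ be the distinct eigenvalues. Then $\xi_i=v\circ v$ does not depend on the unit eigenvector $v$ chosen for $\lambda_i$, and $\nabla\lambda_i=\xi_i$. With $c_{ij}=\la\xi_i,\xi_j\ra$,
\[
\Gamma(\lambda_i,\lambda_j)=c_{ij},\qquad c_{ii}=1,\qquad
\Delta\lambda_i=m\sum_{j\ne i}\frac{1-c_{ij}}{\lambda_i-\lambda_j}.
\]
\end{proposition}

\begin{proof}
The $\lambda_i$ and the spectral projections $P_i$ are smooth. Differentiate $HP_i=\lambda_iP_i$ in a direction $K\in E_n$, and multiply on the left by $P_i$ or by $P_j$, $j\ne i$. We get
\begin{equation}\label{perturb}
P_iKP_i=\lambda_i'P_i,\qquad P_jP_i'=\frac{P_jKP_i}{\lambda_i-\lambda_j}.
\end{equation}
By the first identity and \eqref{dual}, $\nabla\lambda_i=v\circ v$ for every unit eigenvector $v$. Next, differentiate $m\lambda_i'=\tr(KP_i)$. Since $P_i'$ is symmetric and $P_iP_i'P_i=0$,
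\[
m\lambda_i''=2\sum_{j\ne i}\frac{\tr(KP_jKP_i)}{\lambda_i-\lambda_j}.
\]
Here $\tr(KP_jKP_i)=\sum_{v,w}\la K,v\circ w\ra^2$, where $v$ and $w$ run over orthonormal bases of the two eigenspaces. By Lemma~\ref{lem.polar}, the sum of this quantity over an orthonormal basis of directions $K$ is $m^2(1-c_{ij})/2$.
\end{proof}

To apply this along Brownian paths we use two standard facts. A semialgebraic set is a finite union of smooth semialgebraic manifolds, and its dimension may be counted along the fibres of a semialgebraic map \cite{BCR}. A submanifold of codimension at least $2$ is polar: from any starting point, Brownian motion almost surely avoids it at all positive times (it has zero capacity, see \cite[Chapter 8]{Mat} and \cite[Chapter 8]{MP}).

\section{Symmetric matrices on octonions}

From now on, positive constants $c,C$ may depend on $n$ and $k$, and $f\asymp g$ means $cg\le f\le Cg$. We write $\gap(H)$ for the smallest distance between two distinct eigenvalues of $H$.

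\subsection{The Dyson equation in any dimension}

\begin{theorem}\label{thm.dyson}
Let $n\ge2$, and let $Z_n$ be the set of $H\in E_n$ having an eigenvalue whose multiplicity is not $m_n$.
\begin{enumerate}
\item The set $Z_n$ is closed and semialgebraic, of codimension exactly $m_n+1$.
\item For any $H_0$, almost surely $H_t\notin Z_n$ for all $t>0$. For $t>0$ the $8n/m_n$ distinct eigenvalues satisfy \eqref{sde}, where each $B_i$ is a standard Brownian motion and $c_{ij}$ is as in Proposition~\ref{prop.gen}.
\item The law of the spectral process is determined by the spectrum of $H_0$ if and only if $n=2$. In that case $c_{12}=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Proof of 1.} For $n=2$ we have $\det(\lambda-H)=((\lambda-H_{11})(\lambda-H_{22})-|H_{12}|^2)^8$. Together with Lemma~\ref{lem.split}, this shows that all multiplicities are multiples of $m_n$. So $Z_n$ is the set of matrices with fewer than $8n/m_n$ distinct eigenvalues, which is closed and semialgebraic. The set $Z_2$ consists of the scalar matrices and has codimension $9$.

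Let $n=3$. By \eqref{mdet}, $H\in Z_3$ if and only if either $\det W=0$, or $\chi_q$ has a multiple root for some admissible $q$. The first condition says that a $3\times7$ matrix has rank at most $2$, and has codimension $5$. In the second case $H$ is determined by the triple $(u_1,u_2,u_3)$, which has $15$ parameters, and by $q=\alpha+\alpha'vv^*$ with $\alpha,\alpha'\in\bbR$ and $[v]\in\bbH P^2$, which has $10$. Rotating the triple and the imaginary quaternions simultaneously is a free action of $SO(3)$ which does not change $H$. This set has therefore dimension at most $22=D-5$.

Let $n\ge4$, and consider
\[
\mathcal I=\{(H,\lambda,v):\ |v|=1,\ \cN(v)\ne0,\ Hv=\lambda v\}.
\]
For given $(\lambda,v)$, the matrices $H$ form an affine space of dimension $D-8n+\dim\cN(v)$. The cone $\{\rk v\le2\}$ has dimension $2n+12$. By Lemma~\ref{lem.kernel},
\begin{equation}\label{dimI}
\dim\mathcal I\le\max\{(2n+12)+(D-8n+7),\ (4n+12)+(D-8n+3)\}\le D-1 .
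\end{equation}
Suppose that $\dim Z_n\ge D-1$. Then $Z_n$ contains a smooth semialgebraic hypersurface $\mathcal S$ on which the ordered list of multiplicities is constant. The eigenvalues and spectral projections are smooth on $\mathcal S$, so the first identity in \eqref{perturb} holds for $K$ tangent to $\mathcal S$. Let $v,w$ be orthonormal vectors in a multiple eigenspace of $H\in\mathcal S$. Then $v\circ w$ and $v\circ v-w\circ w$ are both normal to $\mathcal S$. By Lemma~\ref{lem.polar} they are orthogonal, and the norm of the second is twice that of the first. As the normal space is a line, both vanish. Thus every unit vector $v$ of this eigenspace has $\cN(v)\ne0$. The fibres of $\mathcal I$ above $\mathcal S$ then have dimension at least $1$, which contradicts \eqref{dimI}. Hence $Z_n$ has codimension at least $2$.

For the opposite inequality, let $H(t)$ have the entries
\[
H_{12}=e_1,\quad H_{13}=e_2,\quad H_{14}=e_3,\quad H_{23}=e_4,\quad H_{24}=e_5,\quad H_{34}=te_6,
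\]
their conjugates in the transposed positions, and zeros elsewhere. Conjugate its upper $4\times4$ block by $\diag(\Id,L_1,L_2,L_3)$. The six blocks above become $\Id,\Id,\Id,T_1,T_2,tT_3$, where
\[
T_1=L_1L_4L_2^t,\qquad T_2=L_1L_5L_3^t,\qquad T_3=L_2L_6L_3^t .
\]
These are commuting symmetric involutions, and the product of any nonempty subfamily is traceless. So their eight joint eigenspaces are lines, and the block is orthogonally similar to
\[
\bigoplus_{\epsilon\in\{\pm1\}^3}
\begin{pmatrix}0&1&1&1\\1&0&\epsilon_1&\epsilon_2\\1&\epsilon_1&0&t\epsilon_3\\1&\epsilon_2&t\epsilon_3&0\end{pmatrix}.
\]
At $t=0$, the Perron--Frobenius theorem shows that the largest eigenvalue occurs only for $\epsilon_1=\epsilon_2=1$, once for each $\epsilon_3$, with a positive unit eigenvector $u$. It is thus an exactly double eigenvalue of $H(0)$, and it splits with slopes $\pm2u_3u_4\ne0$. Some compression to its eigenspace is therefore not scalar. By Lemma~\ref{lem.polar}, for an orthonormal basis $v,w$ of this eigenspace, $v\circ w$ and $v\circ v-w\circ w$ are linearly independent.

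For $H$ near $H(0)$, write the restriction of $H$ to its top two-dimensional spectral subspace in a smooth orthonormal frame, and let $\Psi(H)\in\bbR^2$ be its traceless part. Since the restriction is scalar at $H(0)$, the differential of $\Psi$ there is the traceless part of the compression. We conclude that
\begin{equation}\label{cone}
\Psi\text{ is a submersion at }H(0),\text{ and the two largest eigenvalues differ by a constant times }|\Psi|.
\end{equation}
In particular $Z_n$ contains a manifold of codimension $2$.

\emph{Proof of 2.} By part 1, $Z_n$ is polar. Apply It\^o's formula and Proposition~\ref{prop.gen}, with $dB_i=\la\xi_i(H_t),dH_t\ra$.

\emph{Proof of 3.} For $n=2$, differentiating $\lambda_1+\lambda_2=H_{11}+H_{22}$ gives $\xi_1+\xi_2=\Id$. Since $\la\xi_1,\Id\ra=1$, we get $c_{12}=0$. So \eqref{sde} is Dyson's equation, which has a unique solution from distinct initial values. If the initial values are equal, they determine $H_0$.

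For $n\ge3$, let $F(H)=\frac1{24}\tr H^3$. Its gradient is the orthogonal projection of the real matrix $H^2$ on $E_n$. Hence $\Gamma(F,F)\le\frac18\tr H^4$, with equality if and only if $H^2\in E_n$. Consider the two matrices whose only nonzero entries on or above the diagonal are $(H_{12},H_{23})=(1,1)$ and $(H_{12},H_{23})=(e_1,e_2)$ respectively. They are conjugate under $\diag(\Id,L_1,L_1L_2,\Id,\dots,\Id)$. The square of the first is in $E_n$. The square of the second is not, since it has the block $L_1L_2$. So $\Gamma(F,F)=\frac12\Delta(F^2)-F\Delta F$ takes different values at two matrices with the same spectrum. At least one of $\bbE F(H_t)$ and $\bbE F(H_t)^2$ then has different derivatives at $t=0$ for these two starting points.
\end{proof}

\begin{remark}
The correlations change the speed of a gap but not its exponent. For $g=\lambda_{i+1}-\lambda_i$ we have $\Gamma(g,g)=2(1-c_{i,i+1})$, and $\Delta g=m_n\Gamma(g,g)/g$ plus the interaction with the other eigenvalues. Apart from that interaction, this is a time-changed Bessel process of dimension $m_n+1$.
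\end{remark}

\subsection{The law in dimension 3}

Set $f(s)=s^3-3s$. For $0<\theta<\varphi<\pi/3$, define $s_\pm=2\cos(\frac\pi3-\varphi\mp\theta)\in[1,2]$ and
\[
J(\theta,\varphi)=\int_{s_-}^{s_+}\frac{\big(f(s)-f(s_-)\big)\big(f(s_+)-f(s)\big)}{(s+2)(s^2-1)^2}\,ds .
\]
The integrand is rational, so $J$ is an elementary function.

\begin{theorem}\label{thm.three}
The six eigenvalues of the Gaussian matrix in $E_3$ are
\[
\tau+\sqrt{\tfrac23}\,r\cos\Big(\theta+\frac{2\pi j}3\Big),\qquad
\tau+\sqrt{\tfrac23}\,r\cos\Big(\varphi+\frac{2\pi j}3\Big),\qquad j=0,1,2,
\]
where $\tau$, $r>0$ and $(\theta,\varphi)$ are independent, $\tau$ is centred Gaussian with variance $1/3$, $r^2$ has the law $\chi^2_{26}$, and $(\theta,\varphi)$ has on $\{0<\theta<\varphi<\pi/3\}$ the density
\begin{equation}\label{density}
\frac{197120}{81\sqrt3\,\pi}\,(\cos3\theta-\cos3\varphi)^4\,\sin3\theta\,\sin3\varphi\;J(\theta,\varphi).
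\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to quaternions.} For $d\ge3$, the Gram matrix of three independent $N(0,\frac12\Id)$ vectors in $\bbR^d$ has the Wishart density, proportional to $(\det W)^{(d-4)/2}e^{-\tr W}$. The ratio between the cases $d=7$ and $d=3$ is proportional to $(\det W)^2$. By Lemma~\ref{lem.split}, the spectrum of $H$ has the law of the union of the spectra of $q$ and $\bar q$, where $q$ has density proportional to $(\det X)^4e^{-|q|^2/2}$.

Write $q=\tau+rq_0$, with $q_0$ on the unit sphere $\bbS^{13}$ of traceless quaternionic Hermitian matrices, and put
\[
x=3\sqrt6\,\Mdet q_0,\qquad y=3\sqrt6\,\Mdet\bar q_0 .
\]
The eigenvalues of $q_0$ are $\sqrt{2/3}\cos(\theta+2\pi j/3)$, where $\theta\in[0,\pi/3]$ and $x=\cos3\theta$. Likewise $y=\cos3\varphi$ describes those of $\bar q_0$. By \eqref{mdet}, $(\det X)^4$ is proportional to $r^{12}(x-y)^4$. This gives the independence and the laws of $\tau$ and $r$. It remains to find the law of $(x,y)$ when $q_0$ is uniform on $\bbS^{13}$, and to weight it by $(x-y)^4$.

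\emph{Step 2: from $\bbS^{13}$ to $\bbS^5$.} The function $x$ is Cartan's isoparametric cubic \cite{Cartan}. On traceless matrices, $3\sqrt6\Mdet q=\sqrt6\sum_i(q^3)_{ii}$ has gradient $3\sqrt6(q^2-|q|^2/3)$, of squared norm $9|q|^4$. Its Laplacian is an $Sp(3)$-invariant linear form, hence zero. The Laplacian of $\bbS^{13}$ therefore acts on functions of $x$ as
\[
9\big((1-x^2)\partial_x^2-5x\partial_x\big).
\]
Up to the factor $9$, this is the Laplacian of $\bbS^5$ acting on functions of one coordinate. Its polynomial eigenfunctions are the Gegenbauer polynomials $G_l$ of index $2$, which we normalize by $G_l(1)=1$. In particular $x$ has the law of a coordinate on $\bbS^5$.

As $q\mapsto\bar q$ is an isometry, $G_l(y)$ is an eigenfunction with the same eigenvalue as $G_l(x)$. It is thus orthogonal to $G_j(x)$ for $j\ne l$, and
\[
\bbE[G_l(y)\mid x]=\gamma_lG_l(x)
\]
for some constant $\gamma_l$. We find $\gamma_l$ by evaluating at the endpoint, as in the method of Carlen, Geronimo and Loss \cite{CGL}. The level sets of $x$ are the orbits of $Sp(3)$. So the left side is the average of $G_l(y)$ under this group, a continuous function on $\bbS^{13}$, and the identity holds everywhere. Hence $\gamma_l=\bbE G_l(z)$, where $z$ is the value of $y$ at a uniform point of the orbit $\{x=1\}$.

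Let $\omega_1,\omega_2\in\bbS^5$ satisfy $\la\omega_1,\omega_2\ra=z$, and let $\omega$ be independent and uniform on $\bbS^5$. Gegenbauer's product formula (see \cite[\S5.3]{BH}) states that
\[
\bbE\big[G_l(\la\omega,\omega_2\ra)\,\big|\,\la\omega,\omega_1\ra,z\big]=G_l(\la\omega,\omega_1\ra)\,G_l(z).
\]
So $(x,y)$ and $(\la\omega,\omega_1\ra,\la\omega,\omega_2\ra)$ have the same moments, and hence the same law. The projection of $\omega$ on a plane has density $\frac2\pi(1-|u|^2)_+$. Provided $|z|<1$ almost surely, as we shall see, $(x,y)$ therefore has the density
\begin{equation}\label{mixture}
\frac2\pi\,\bbE\,\frac{(1-x^2-y^2-z^2+2xyz)_+}{(1-z^2)^{3/2}},
\end{equation}
where the expectation is over $z$.

\emph{Step 3: the law of $z$.} A uniform point of $\{x=1\}$ is $\sqrt{3/2}\,(vv^*-\frac13)$, with $v$ uniform on the unit sphere of $\bbH^3$. The numbers $d_i=|v_i|^2$ have the Dirichlet density $120\,d_1d_2d_3$. The directions $a,b$ of $v_1\bar v_2$ and $v_2\bar v_3$ are independent uniform unit quaternions, independent of $(d_i)$. The direction of $v_3\bar v_1$ is $\overline{ab}$. From the formula for $\Mdet$,
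\[
1-z=\tfrac{27}2h,\qquad h=2d_1d_2d_3\big(1-\operatorname{Re}(\bar a\bar bab)\big)=d_1d_2d_3\,|ab-ba|^2 .
\]
Now $|ab-ba|=2|\operatorname{Im}a|\,|b^\perp|$, where $b^\perp$ is the component of $b$ orthogonal to $1$ and $a$. The variables $|\operatorname{Im}a|^2$ and $|b^\perp|^2$ are independent, with laws $\mathrm{Beta}(\frac32,\frac12)$ and $\mathrm{Beta}(1,1)$. In terms of rising factorials,
\begin{equation}\label{moments}
\bbE h^l=\frac{(2)_l^3}{(6)_{3l}}\cdot4^l\frac{(3/2)_l(1)_l}{(2)_l^2}=\frac{(2)_{2l}(2)_l}{(6)_{3l}}=\bbE(d_1^2d_2)^l .
\end{equation}
So $h$ has the law of $d_1^2d_2$. Using the variable $t=1/d_1$, its density is
\[
120\,h\int_0^\infty(t-1-ht^3)_+\,dt,\qquad 0<h<\tfrac4{27}.
\]
Write $h=\sigma^2(1+\sigma)$ with $0<\sigma<\frac13$. One root of the cubic is $-1/\sigma$. The other two satisfy $t_++t_-=1/\sigma$ and $(t_+-t_-)^2=(1-3\sigma)/h$. The integral equals $h(t_+-t_-)^3/(4\sigma)$, so the density of $h$ is $30(1+\sigma)^{1/2}(1-3\sigma)^{3/2}$. With $s=1+3\sigma$, we obtain $z=-f(s)/2$, where $s$ has on $(1,2)$ the density
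\[
\frac{10}{3\sqrt3}(s^2-1)(s+2)^{1/2}(2-s)^{3/2}.
\]

\emph{Step 4: conclusion.} We have $1-z^2=\frac14(s^2-1)^2(4-s^2)$. For $\theta<\varphi$, since $f(s_\pm)=-2\cos3(\varphi\pm\theta)$,
\begin{align*}
1-x^2-y^2-z^2+2xyz&=\big(\cos3(\varphi-\theta)-z\big)\big(z-\cos3(\varphi+\theta)\big)\\
&=\tfrac14\big(f(s)-f(s_-)\big)\big(f(s_+)-f(s)\big).
\end{align*}
As $f$ increases on $[1,2]$, the density \eqref{mixture} equals $\frac{40}{3\sqrt3\pi}J(\theta,\varphi)$. By Step 2 and \eqref{moments}, the weight has mean
\[
\bbE(x-y)^4=\tfrac1{16}\bbE|\omega_1-\omega_2|^4=\big(\tfrac{27}4\big)^2\,\bbE h^2=\tfrac{243}{2464}.
\]
Finally $dx\,dy=9\sin3\theta\sin3\varphi\,d\theta\,d\varphi$, and ordering the two angles gives a factor $2$. This proves \eqref{density}.
\end{proof}

\subsection{The law in large dimension}

For $n\ge4$ the Gaussian matrix has $8n$ simple eigenvalues. Its $k$-point correlation function $\rho_k$ is the density of the expected counting measure of ordered $k$-tuples of distinct eigenvalues.

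\begin{theorem}\label{thm.corr}
Let $k\ge1$ and $n\ge5000k$. Then
\[
\rho_k(x_1,\dots,x_k)=g(x)\prod_{i<j}|x_i-x_j|,
\]
where $g$ is continuous on $\bbR^k$ and $0<g(x)\le C\exp(-\frac14\max_ix_i^2)$.
\end{theorem}

We shall count frames of eigenvectors with the Kac--Rice formula. Let $\St$ be the manifold of real $8n\times k$ matrices $V$ with $V^tV=\Id$. For $V\in\St$, the Gaussian vector $HV$ takes its values in
\[
T_V=\{Z\in\bbR^{8n\times k}:V^tZ\text{ is symmetric}\},\qquad d:=\dim T_V=8nk-\tbinom k2=\dim\St+k .
\]
Let $C_V$ be its covariance on $T_V$. For real symmetric matrices $\det C_V$ would be constant. Here it can vanish, and the main point is to show that the resulting singularity is integrable.

Put $p=8k$. Rearrange the columns $v^1,\dots,v^k\in\bbO^n$ of $V$ into the real $n\times p$ matrix $Y$ whose $i$th row is $(v^1_i,\dots,v^k_i)$. Let $\Sigma=Y^tY$. Its $8\times8$ blocks satisfy $\tr\Sigma_{\alpha\beta}=\delta_{\alpha\beta}$. The set $\St^\circ=\{\det\Sigma>0\}$ is open and of full measure. Let $\ell_a$ be the block diagonal matrix made of $k$ copies of $L_a$, and define
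\[
\Phi(A)=\sum_{a=0}^7\ell_aA\ell_a^t .
\]

\begin{lemma}\label{lem.gain}
On $\St^\circ$ we have $\det\Phi(\Sigma)\ge(\det\Sigma)^{72/73}$.
\end{lemma}

\begin{proof}
If $0<A\le B$ and $A'\ge0$, then $\det(B+A')/\det(A+A')\le\det B/\det A$. Indeed, with $U=(B-A)^{1/2}$, the left side is $\det(\Id+U(A+A')^{-1}U)$, which decreases in $A'$. Replacing the eight terms of $\Phi(A)$ by those of $\Phi(B)$ one at a time, we get
\[
\frac{\det\Phi(B)}{\det\Phi(A)}\le\Big(\frac{\det B}{\det A}\Big)^8 .
\]
The iterates $\Phi^j(\Sigma)$ increase with $j$, since $\ell_0=\Id$. So the numbers $\delta_j=\log\det\Phi^j(\Sigma)$ satisfy $\delta_3-\delta_0\le(1+8+64)(\delta_1-\delta_0)$. Among the terms of $\Phi^3(\Sigma)$ are the conjugates of $\Sigma$ by all ordered products of at most three of $\ell_1,\dots,\ell_7$. By \eqref{complete}, applied to each block, these add up to $8\,\Id$. Hence $\delta_3\ge0$, and $73\delta_1\ge72\delta_0$.
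\end{proof}

\begin{lemma}\label{lem.int}
If $n\ge5000k$, then $C_V$ is invertible on $\St^\circ$, and $\int_{\St}(\det C_V)^{-1/2}dV<\infty$.
\end{lemma}

\begin{proof}
After the same rearrangement, $HV$ becomes $\sum_aM^aY\ell_a^t$. The law of $H$ is invariant under conjugation by $O(n)$. We may therefore assume that the first $p$ rows of $Y$ form $R=\Sigma^{1/2}$, and that the other rows vanish. The last $n-p$ rows of $HV$ are then independent, each with covariance $\frac12\Phi(\Sigma)$. They are independent of the first $p$ rows, which are the image of the upper left corner of $H$ under
\[
A_R:E_p\to\bbR^{p\times p},\qquad A_R\Big(\sum_aM^ae_a\Big)=\sum_aM^aR\,\ell_a^t .
\]
Let $\Theta$ be the map of $E_p$ given by $M^a\mapsto RM^aR$. Then $R\,A_R=A_{\Id}\circ\Theta$.

A matrix $B$ is orthogonal to the range of $A_{\Id}$ exactly when $B$ is antisymmetric and $B\ell_a$ is symmetric for $a\ge1$. This means that $B$ is antisymmetric and commutes with all $\ell_a$, so that its $8\times8$ blocks are scalar. Thus $A_{\Id}$ and $A_R$ have rank $p^2-\binom k2$. The map $H\mapsto HV$ then has rank $d$, and $C_V$ is invertible.

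Write $\vol$ for the product of the nonzero singular values of a map, that is, the norm of its highest nonzero exterior power. The norms of $R$ and $\Theta$ are bounded because $\tr\Sigma=k$. So $A_{\Id}=R\,A_R\circ\Theta^{-1}$ gives
\[
\vol A_R\ge c\det\Theta=c(\det R)^{(p+1)+7(p-1)}=c(\det\Sigma)^{4p-3}.
\]
Since $\det C_V=(\vol A_R)^2\det(\frac12\Phi(\Sigma))^{n-p}$, Lemma~\ref{lem.gain} yields
\[
(\det C_V)^{-1/2}\le C(\det\Sigma)^{-\kappa},\qquad \kappa=4p-3+\tfrac{36}{73}(n-p).
\]
We have $\kappa<(n-p)/2$, because $n\ge585p$.

Finally, a standard Gaussian $8n\times k$ matrix can be written $VT$, with $V$ uniform on $\St$ and $T>0$ independent of $V$. Its rearrangement is a standard Gaussian $n\times p$ matrix with Gram determinant $\det\Sigma\,(\det T)^{16}$. This determinant is distributed as a product of independent variables $\chi^2_n,\dots,\chi^2_{n-p+1}$, so its moment of order $-\kappa$ is finite. By independence, $\bbE(\det\Sigma)^{-\kappa}<\infty$.
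\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.corr}]
On $\St\times\bbR^k$, consider the Gaussian field $F(V,x)=HV-V\diag(x)\in T_V$. By Theorem~\ref{thm.dyson} the spectrum is almost surely simple. The zeros of $F$ then correspond, $2^k$ to one, to the ordered $k$-tuples of distinct eigenvalues. Let $H_V$ be the compression of $H$ to the orthogonal complement of the columns of $V$, written in an orthonormal basis $V_\perp$. At a zero, the derivative of $F$ in the direction $(V\Omega+V_\perp B,\dot x)$, with $\Omega$ antisymmetric, is
\[
V\big(\diag(x)\Omega-\Omega\diag(x)-\diag(\dot x)\big)+V_\perp\big(H_VB-B\diag(x)\big).
\]
Its Jacobian is $\prod_{i<j}|x_i-x_j|\prod_i|\det(H_V-x_i)|$, which is almost surely nonzero at every zero.

We first check that almost surely no zero has $V\notin\St^\circ$. Let $\mathcal A_b$ be the event that there is such a zero and $|H|\le b$. Let $O_\varepsilon$ be the $\varepsilon$-neighbourhood of $\St\setminus\St^\circ$. On $\mathcal A_b$, for small $\varepsilon$, we have $|F|\le\varepsilon$ on a subset of $O_\varepsilon\times[-b-1,b+1]^k$ of volume at least $c_b\varepsilon^d$. On the other hand $\bbP(|F(V,x)|\le\varepsilon)\le C\varepsilon^d(\det C_V)^{-1/2}$. By Fubini's theorem,
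\[
\bbP(\mathcal A_b)\le C_b\int_{O_\varepsilon}(\det C_V)^{-1/2}dV,
\]
and this tends to $0$ with $\varepsilon$ by Lemma~\ref{lem.int}.

The Kac--Rice formula \cite[Theorem 6.2]{AW} applies to a $C^1$ Gaussian field from an open subset of $\bbR^d$ to $\bbR^d$ whose values have nondegenerate laws and whose zeros are almost surely nondegenerate. It says that the intensity of zeros is the density of the field at $0$ times the conditional expectation of the Jacobian. We use it in local trivializations over $\St^\circ$. Let $H_*=H_*(V,x)$ be the solution of $HV=V\diag(x)$ of least norm. Given $F(V,x)=0$, the matrix $H$ is $H_*$ plus a standard Gaussian vector of $\{K\in E_n:KV=0\}$. We obtain the announced factorization, with
\[
g(x)=2^{-k}(2\pi)^{-d/2}\int_{\St^\circ}\frac{e^{-|H_*|^2/2}}{\sqrt{\det C_V}}\;
\bbE\Big[\prod_i|\det(H_V-x_i)|\;\Big|\;F(V,x)=0\Big]\,dV .
\]
The integrand is continuous in $(V,x)$. We have $|x_i|=|\la H_*,v^i\circ v^i\ra|\le|H_*|$, so the conditional expectation is at most $C(1+|H_*|)^{8nk}$. The integrand is therefore bounded by $C(\det C_V)^{-1/2}\exp(-\frac14\max_ix_i^2)$. Lemma~\ref{lem.int} gives the upper bound on $g$ and its continuity.

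To see that $g(x)>0$, it suffices to find one $V\in\St^\circ$ and one $H$ with $F(V,x)=0$ and $\prod_i\det(H_V-x_i)\ne0$. Let $v=(e_0,\dots,e_7)/\sqrt8\in\bbO^8$, so that $\cN(v)=0$ by Lemma~\ref{lem.kernel}. By Lemma~\ref{lem.polar}, on unit vectors the form $\la w,(v\circ v)w\ra=\la v\circ v,w\circ w\ra$ attains its maximum $1$ at $v$, and it equals $1-2|v\circ w|^2<1$ for $w\perp v$. So $\Id-v\circ v$ is nonnegative with kernel $\bbR v$. Take for $V$ the frame of $k$ copies of $v$ on consecutive blocks of eight coordinates, for which $\Sigma=\frac18\Id$. For large $b$, the matrix
\[
H=\bigoplus_{i=1}^k\big(x_i\Id+b(\Id-v\circ v)\big)\oplus b\,\Id
\]
has the required properties.
\end{proof}

\begin{corollary}\label{cor.gap}
Let $H$ be the Gaussian matrix in $E_n$, and let $0<\varepsilon<1$. For every $n\ge2$ we have $\bbP(\gap(H)\le\varepsilon)\ge c\,\varepsilon^{m_n+1}$. If $n=2$, $n=3$ or $n\ge10^4$, then
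\[
\bbP(\gap(H)\le\varepsilon)\asymp\varepsilon^{m_n+1}.
\]
\end{corollary}

\begin{proof}
For $n=2$, the variable $\gap(H)^2/2$ has the law $\chi^2_9$. For $n\ge4$ the lower bound follows from \eqref{cone}. For $n\ge10^4$ the upper bound follows by integrating $\rho_2$ over $\{|x_1-x_2|\le\varepsilon\}$.

Let $n=3$. For $1\le s\le s'\le2$ we have $f(s')-f(s)\asymp(s'-s)(s'-1)$. So the integrand of $J$ is comparable to $(s-s_-)(s_+-s)(s_+-1)/(s-1)$, which lies between $(s-s_-)(s_+-s)$ and $(s_+-s_-)(s_+-s)$. Hence $J\asymp(s_+-s_-)^3$. Put $\psi=\frac\pi3-\varphi$ and $\delta=\min(\varphi,\frac\pi3-\theta)$. Since $s_+-s_-=4\sin\theta\sin\psi$, the density \eqref{density} is comparable to
\[
\delta^5\,\theta^4\,\psi^4\,(\varphi-\theta)^4 .
\]
The five consecutive gaps, divided by $r$, are comparable to
\[
\varphi(\varphi-\theta),\qquad\psi,\qquad\varphi-\theta,\qquad\theta,\qquad(\tfrac\pi3-\theta)(\varphi-\theta).
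\]
Each of these is less than $\varepsilon$ with probability at most $C\varepsilon^5$. For the first one integrate in $\theta$ using $\delta\le\varphi$, and for the last one integrate in $\varphi$ using $\delta\le\frac\pi3-\theta$. Moreover $\bbP(\theta\le\varepsilon)\ge c\varepsilon^5$. We conclude because $r$ is independent of the angles and $\bbE r^{-5}<\infty$.
\end{proof}

\section{Some remarks}

The examples of \cite{BZ} and the second model of \cite{Li} show that multiplicity and exponent can differ. In the latter the entries lie in one copy of $\bbC$, which acts on $\bbO\simeq\bbC^4$. The real form is then made of four copies of the complex model, which explains the multiplicity $8$ and the exponent $2$. When all octonionic entries are allowed, Theorem~\ref{thm.dyson} shows that the multiplicity and the exponent in the Dyson equation agree in every dimension. What is lost with associativity is the independence of the noises and the autonomy of the spectrum.

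The constant $5000$ in Theorem~\ref{thm.corr} has not been optimized, but a restriction of the form $k\le Cn$ is necessary. All eigenvalues lie in $[-\varepsilon,\varepsilon]$ when $|H|\le\varepsilon$, an event of probability of order $\varepsilon^{D}$. A factorization with bounded $g$ would bound this probability by $C\varepsilon^{k(k+1)/2}$. It therefore fails for $3n\le k\le8n$.

Finally, we have not proved the upper bound of Corollary~\ref{cor.gap} for $4\le n<10^4$. The difficulty comes from the frames where $C_V$ degenerates, which we control only for large $n$. We expect the bound to hold in this range as well.

\end{document}
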